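# The Oracle Complexity of Strongly Monotone Variational Inequalities on Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational inequalities with a strongly monotone Lipschitz operator on a known bounded nonconvex set, with no smallness condition on the operator. Methods are deterministic, and only evaluations of the operator are counted. In any Hilbert space, the cost of approximating all solutions and their multipliers is at least the largest number of separated solutions that an operator can have on the set, and at most a power of that number times a logarithm. These bounds involve a small change of the conditioning parameter and a rescaling of the accuracy, but not the dimension. For a compact semialgebraic set and all but finitely many values of the parameter, the cost at accuracy $\varepsilon$ has exact order $\varepsilon^{-k}$, where $k$ counts concave directions of the set; it is at most logarithmic if $k=0$. If the set is also uniformly prox-regular, finding one solution in a prescribed ball obeys the same bounds. When a nonzero degree guarantees this solution, the exact order drops to $\varepsilon^{1-k}$ for $k\ge2$, and the cost is polylogarithmic for $k\le1$.

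**Keywords** Nonconvex variational inequalities · Prox-regularity · Predictor–corrector algorithm · Oracle complexity · Semialgebraic sets

## 1 Introduction

On a closed convex set, a variational inequality with a strongly monotone Lipschitz operator has exactly one solution. The projection method approximates it to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations of the operator, whatever the dimension [1, 2].

Much effort has gone into carrying this theory over to the uniformly prox-regular sets of [3, 4]; see, for example, [5, 6]. Ansari and Balooee [7] corrected the formulation used by Noor [6] and proved the convergence of a predictor–corrector method in finite dimensions. Their hypothesis requires the operator to be small in comparison with the product of its monotonicity modulus and the radius of prox-regularity. For gradient operators, Barber and Ha [8] use a local condition of the same kind and a good starting point. Such conditions let the monotonicity of the operator absorb the nonconvexity of the set. They leave open what can be computed, and at what cost, when it does not.

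Related questions have been answered in other settings. Without monotonicity, a Brouwer fixed point in dimension $n\ge2$ costs $\Theta(\varepsilon^{1-n})$ evaluations [9, 10]. Vavasis [11] bounded the cost of indefinite quadratic programming in terms of the number of negative eigenvalues. In Lipschitz optimization, the cost is governed by packing numbers of near-optimal points, with constants exponential in the dimension [12, 13].

Here we estimate the cost for each individual set. The operator is normalized so that $I-T$ is a contraction with constant $q$. There are three main results.

1. For every bounded closed set in a Hilbert space, approximating all solutions and their multipliers can be expensive only if some operator has many solutions. The cost lies between the maximal number of separated solutions and a power of that number times a logarithm, after a small change of $q$ and a rescaling of $\varepsilon$ (Theorem 4.1).
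2. For a compact semialgebraic set in $\mathbb R^n$ and all but at most $n$ values of $q$, this cost is $\Theta(\varepsilon^{-k})$ for an explicit integer $k$, or $O(\log(1/\varepsilon))$ if $k=0$ (Theorem 4.2). For a smooth domain, $k$ is the largest number of concave principal curvatures at one point whose mutual ratios are less than $(1+q)/(1-q)$.
3. If such a set is uniformly prox-regular, finding one solution in a prescribed ball obeys the same bounds when the solution is merely known to exist. A nonzero degree reduces the cost to $\Theta(\varepsilon^{1-k})$ for $k\ge2$, and to a power of $\log(1/\varepsilon)$ for $k\le1$ (Theorem 4.3).

The set is regarded as known, computations with it are free, and the operator may be evaluated outside it. Our upper bounds come from a branching predictor–corrector algorithm. It uses the Lipschitz exclusion test familiar from fixed point computation [14] and a corrector of the type used for enclosing balls [15]. A Ramsey argument bounds the branching independently of the dimension. The third result also uses subdivision guided by the degree, as in [9, 10], with cuts chosen adaptively to meet few approximate solutions.

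## 2 Preliminaries and Basic Facts

Let $\mathcal H\neq\{0\}$ be a real Hilbert space, and let $K\subset\mathcal H$ be closed and bounded, with diameter $D>0$. We write $B(c,R)$ for a closed ball, $d_K$ for the distance to $K$, and $P_K$ for the metric projection.

**Definition 2.1** The *proximal normal cone* $N_K(u)$ at $u\in K$ consists of all $\xi$ such that $u\in P_K(u+\alpha\xi)$ for some $\alpha>0$. For $0<r<\infty$, the set $K$ is *uniformly $r$-prox-regular* iff

$$\langle\xi,v-u\rangle\le\frac{\|\xi\|}{2r}\|v-u\|^2,\qquad\forall u,v\in K,\ \xi\in N_K(u).\tag{1}$$

**Proposition 2.1** [3, 4] *Let $K$ be uniformly $r$-prox-regular. Then $P_K$ is single-valued and continuous on $\{d_K<r\}$, the graph of $N_K$ is closed, and $P_K(u+\xi)=u$ whenever $\xi\in N_K(u)$ and $\|\xi\|<r$.*

We shall also need the following four known results.

**Lemma 2.1** (Kirszbraun; see [16]) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

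**Lemma 2.2** [17] *Color the edges of a complete graph on $\binom{L+\ell}{\ell}$ vertices red and blue. Then there is a red clique with $L+1$ vertices or a blue clique with $\ell+1$ vertices.*

**Lemma 2.3** *Let $X\subset\mathbb R^{2n}$ be semialgebraic.*

(a) [18, Chap. 9] *$X$ has a finite Whitney stratification into semialgebraic $C^1$ manifolds. In particular, a stratum accumulates only on strata of lower dimension. If points of a stratum converge to $s\in X$ and their tangent spaces converge, the limit contains the tangent space of the stratum through $s$.*

(b) [19] *$X$ is a finite union of sets in each of which any two points $s,s'$ are joined by an arc of length at most $c_n\|s-s'\|$. The constant $c_n$ depends only on $n$.*

**Lemma 2.4** [10] *Let $k\ge2$ and let $\Delta\subset\mathbb R^k$ be a cube. Consider the maps $\phi:\Delta\to\Delta$ for which $\phi-I$ is $1$-Lipschitz in the maximum norm. A deterministic method that always finds $e$ with $\|\phi(e)-e\|_\infty\le\varepsilon$ needs $\Omega(\varepsilon^{1-k})$ values of $\phi$ in the worst case, as $\varepsilon\to0$.*

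## 3 Formulations and Basic Comments

Given $T:\mathcal H\to\mathcal H$, we seek $u\in K$ such that

$$0\in Tu+N_K(u).\tag{2}$$

On a uniformly $r$-prox-regular set, this is the regularized nonconvex variational inequality of [7] with $g=I$:

$$\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2\ge0,\qquad\forall v\in K.$$

The convergence theorem [7, Theorem 4.1] assumes that $\dim\mathcal H<\infty$, that a solution $u$ exists, and that

$$\langle Tx-Tv,w-v\rangle\ge-\alpha\|x-w\|^2+\beta\|w-v\|^2,\qquad\forall x,v,w\in K.\tag{3}$$

There $2r\beta$ is the sum of $\|Tu\|$ and the supremum of $\|T\|$ over the iterates. We drop this link between $\beta$, $r$ and $\|T\|$, and require monotonicity on the whole space.

**Definition 3.1** For $0<q<1$, the class $\mathcal T_q$ consists of the operators $T=I-F$ for which $F:\mathcal H\to\mathcal H$ is $q$-Lipschitz.

These operators are $(1-q)$-strongly monotone and $(1+q)$-Lipschitz. Conversely, if $T$ is $\mu$-strongly monotone and $L$-Lipschitz with $\mu<L$, then $\mu T/L^2\in\mathcal T_q$ for $q^2=1-\mu^2/L^2$. Positive multiples of $T$ have the same solutions, so this is only a normalization. Minimizing over $w$ also shows that (3) holds on all of $\mathcal H$, with $0<\beta<\alpha$, exactly when $T/(2\alpha)\in\mathcal T_q$ for $q^2=1-\beta/\alpha$.

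The next example shows that strong monotonicity and solvability do not allow a logarithmic bound, even on a circle.

*Example 3.1* Let $K$ be the unit sphere of $\mathbb R^{k+1}$, with $k$ odd, and let $J$ be orthogonal and skew-symmetric. For $0<\varepsilon\le q/4$, $\delta=4\varepsilon/q$ and $w\in K$, put

$$F_wx=2\varepsilon Jx-2\varepsilon\,(1-\|x-w\|/\delta)_+\,Jw.$$

Then $T_w=I-F_w$ belongs to $\mathcal T_q$ and has the solution $w$. For $u\in K\setminus B(w,\delta)$, the distance from $-T_wu$ to $N_K(u)=\mathbb Ru$ is $2\varepsilon$.

There are $\Omega(\varepsilon^{-k})$ disjoint balls $B(w,\delta)$. Suppose that a method always stops within $m$ evaluations, and answer it according to $F=2\varepsilon J$. Its first $m$ evaluation points and its output meet at most $m+1$ of these balls. If some ball is missed, the method has the same run on the corresponding $T_w$ and fails to reach accuracy $\varepsilon$. Hence $m=\Omega(\varepsilon^{-k})$.

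It is convenient to record each point together with a multiplier. Put

$$S_K=\{(u,u+\xi):u\in K,\ \xi\in N_K(u)\}.$$

Then $u$ solves (2) iff $(u,Fu)\in S_K$. More generally, fix any nonempty *relation* $S\subset K\times\mathcal H$, and call $u$ a *solution* iff $(u,Fu)\in S$. This also covers the inequalities of [6, 7] with any known operator $g$, for $T\in\mathcal T_q$.

The *residual* of a pair $(u,z)\in S$ is $\|z-Fu\|$. For $S=S_K$ it equals $\|Tu+\xi\|$. We say that $(u,z)$ lies *over* a set containing $u$.

A *method* is a deterministic rule that knows $S$, $q$ and $\varepsilon$, evaluates $T$ at finitely many adaptively chosen points, and returns an answer.

**Definition 3.2** An *$\varepsilon$-enclosure* is a finite set $Z\subset S$ of pairs of residual at most $\varepsilon$ such that every solution is within $\varepsilon$ of the first component of a pair in $Z$. We denote by $\mathcal C_q^{\rm all}(\varepsilon)$ the least worst-case number of evaluations of a method that returns an $\varepsilon$-enclosure for every $T\in\mathcal T_q$.

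**Definition 3.3** A family of pairs is *$\delta$-separated* iff $\|u-u'\|>\delta$ for any two distinct members. It is *$p$-focal* iff any two members satisfy

$$\|z-z'\|\le p\|u-u'\|.\tag{4}$$

Let $M_p(\delta)$ be the supremum of the sizes of finite $\delta$-separated $p$-focal families in $S$. Let $M_p(\delta,R)$ be the same supremum over families whose first components have diameter at most $R$.

By Lemma 2.1, $M_p(\delta)$ is the supremum of the number of $\delta$-separated solutions of an operator in $\mathcal T_p$. For $S=S_K$ with $K$ convex, it equals $1$. By (1), it also equals $1$ on a uniformly $r$-prox-regular set if only multipliers of norm less than $(1-p)r$ are admitted. This is the regime of the smallness conditions discussed above.

**Definition 3.4** Let $\mathcal H=\mathbb R^n$. The *concavity dimension* $k(q)$ of $S$ is the largest dimension of a $C^1$ manifold contained in $S$ on whose tangent spaces the form

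$$Q_q(v,\zeta)=\|\zeta\|^2-q^2\|v\|^2$$

is negative definite. We call $q$ *regular* iff $k(p)=k(q)$ for some $p\in\,]q,1[$.

The function $k(\cdot)$ is nondecreasing with values in $\{0,\dots,n\}$. Thus all but at most $n$ values of $q$ are regular. Since negative definiteness is an open condition, $Q_q$ has negative index at most $k(q)$ on every tangent space of every $C^1$ manifold in $S$.

*Example 3.2* Let $S=S_K$, where $K$ is a compact domain with $C^2$ boundary and outer unit normal $\mathbf n$. Let $\kappa_i$ be the eigenvalues of $-d\mathbf n$, so that $\kappa_i>0$ in a concave direction. Apart from the pairs $(u,u)$, which contribute nothing to $k(q)$, the relation consists of the pairs $(u,u+\lambda\mathbf n(u))$ with $\lambda>0$. In principal coordinates, the form on this manifold is

$$\dot\lambda^2+\sum_i\big((1-\lambda\kappa_i)^2-q^2\big)v_i^2.$$

Hence $k(q)$ is the largest number of positive $\kappa_i$ at one boundary point whose mutual ratios are less than $(1+q)/(1-q)$.

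We finally formulate the search for a single solution. Let $K\subset\mathbb R^n$ be uniformly $r$-prox-regular, let $\Omega=\{d_K<r/2\}$, and choose $\rho>0$ with $\rho\max_K\|T\|<r/2$. By Proposition 2.1,

$$x\mapsto(u,z)=\big(P_Kx,\ P_Kx+(x-P_Kx)/\rho\big)\tag{5}$$

is a homeomorphism of $\Omega$ onto $\{(u,z)\in S_K:\|z-u\|<r/(2\rho)\}$. Since $\rho$ can be arbitrarily small, $S_K$ is a topological $n$-manifold.

The zeros of the normal map $W(x)=x-P_Kx+\rho TP_Kx=\rho(z-Fu)$ correspond to the solutions. If $U$ is open in $K$ and its relative boundary contains no solution, put

$$\operatorname{ind}(T,U)=\deg\big(W,\ \Omega\cap P_K^{-1}(U),\ 0\big).$$

This integer is independent of $\rho$, additive in $U$, and invariant under homotopies with no solution on $\partial U$. If it is nonzero, then $U$ contains a solution. By the Lefschetz–Hopf theorem [20], $\operatorname{ind}(T,K)$ is the Euler characteristic $\chi(K)$.

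**Definition 3.5** A method is given $x_0\in K$ and $a\in\,]0,2D]$. It must return $u\in K\cap B(x_0,2a)$ with $\operatorname{dist}(-Tu,N_K(u))\le\varepsilon$. The least worst-case number of evaluations, over $x_0$, $a$ and $T\in\mathcal T_q$, is denoted by

(a) $\mathcal C_q^{\rm one}(\varepsilon)$, under the promise that $B(x_0,a)$ contains a solution;

(b) $\mathcal C_q^{\rm ind}(\varepsilon)$, under the promise that no solution satisfies $a\le\|u-x_0\|\le2a$ and that the index on $\{u\in K:\|u-x_0\|<a\}$ is nonzero.

If $\chi(K)\neq0$ and $a=2D$, every operator satisfies both promises.

## 4 Main Results

Fix $0<q<p<1$, and put

$$t=\frac{p-q}3,\qquad\vartheta=\sqrt{1-t^2},\qquad\omega=\frac4{p-q},\qquad\ell=\lceil1/t\rceil.$$

Let $d$ be the least integer with $\vartheta^d\omega\le1/2$.

During a computation, a pair $(u,z)\in S$ is *alive* iff $\|z-Fc\|\le q\|u-c\|$ for every point $c$ evaluated so far. The pair $(u,Fu)$ of a solution is always alive, and the set of alive pairs can only shrink. A set $A\subset S$ is *resolved at level $h$* iff the first component of every alive pair in $A$ is within $h$ of an evaluated point. In particular, one evaluation at $c$ resolves the pairs over $B(c,h)$ at level $h$.

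**Lemma 4.1** *Let $A$ be resolved at level $h$. Every alive pair in $A$ has residual at most $2h$, and two such pairs with $\|u-u'\|\ge\omega h$ satisfy* (4).

*Proof* If $c$ has been evaluated and $\|u-c\|\le h$, then $\|z-Fu\|\le\|z-Fc\|+\|Fc-Fu\|\le2h$. Therefore $\|z-z'\|\le q\|u-u'\|+4h\le p\|u-u'\|$. □

The following algorithm halves the level.

**Algorithm 4.1** (Branching Predictor–Corrector Algorithm) Let $A\subset S$ be resolved at level $h$.

*Step 1.* Choose a maximal $\omega h$-separated family of alive pairs in $A$, and let $\nu$ be its size. The balls of radius $\omega h$ about their first components form generation $0$.

*Step 2.* For $i=0,\dots,d-1$ and each ball $B(c,R)$ of generation $i$, evaluate $Fc$ and proceed as follows.

- *Predictor.* Choose a maximal family of alive pairs $(u_j,z_j)\in A$ such that
$$\vartheta R<\|u_j-c\|\le R,\qquad\langle u_j-c,u_l-c\rangle\le tR^2\quad(j\ne l).\tag{6}$$
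- *Corrector.* Put $c_j=c+t(u_j-c)$. Add $B(c,\vartheta R)$ and all $B(c_j,\vartheta R)$ to generation $i+1$.

*Step 3.* Evaluate $F$ at the centers of generation $d$.

**Lemma 4.2** *Suppose that $M_p(\omega h)<\infty$ and that $M_p(R,2R)\le L$ for all $R>h/2$, where $L$ is a positive integer. Then the family in Step 1 is $p$-focal, and Algorithm 4.1 resolves $A$ at level $h/2$ with at most $2\nu(L+1)^{\ell d}$ evaluations.*

*Proof* The first assertion follows from Lemma 4.1. By maximality, every alive pair of $A$ lies over a ball of generation $0$.

Consider a ball $B(c,R)$ in Step 2 and an alive pair $(u,z)\in A$ with $\vartheta R<\|u-c\|\le R$. There is $j$ with $\langle u-c,u_j-c\rangle>tR^2$. This follows from maximality if the pair was not chosen, and from $\vartheta^2>t$ if it was. Hence

$$\|u-c_j\|^2\le R^2-2t^2R^2+t^2R^2=\vartheta^2R^2.$$

Thus every pair of $A$ that stays alive lies over a ball of each generation. The last radius is at most $h/2$, so $A$ is resolved at that level.

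It remains to bound the number of predictors. By (6) and $t<1/3$,

$$\|u_j-u_l\|^2>2(1-t-t^2)R^2\ge\max\{1,\,2(1-2t)\}\,R^2.\tag{7}$$

Since the predictors are alive, the vectors $b_j=(z_j-Fc)/(qR)$ have norm at most $1$. Color the edge $\{j,l\}$ red if $\langle b_j,b_l\rangle\ge-t$, and blue otherwise.

We have $q^2(1+t)\le p^2(1-2t)$, because $p^2-q^2=3t(p+q)\ge t(q^2+2p^2)$. On a red edge, (7) therefore gives

$$\|z_j-z_l\|^2\le2q^2(1+t)R^2\le p^2\|u_j-u_l\|^2.$$

So a red clique is $p$-focal and $R$-separated, and its first components have diameter at most $2R$. As $R>h/2$, it has at most $L$ vertices.

For a blue clique with $m\ge2$ vertices,

$$0\le\Big\|\sum b_j\Big\|^2<m-m(m-1)t,$$

whence $m\le\ell$. By Lemma 2.2, there are fewer than $\binom{L+\ell}\ell\le(L+1)^\ell$ predictors. Each ball thus has at most $(L+1)^\ell$ successors. Summing over the generations gives the stated bound. □

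We can now compare the cost with the number of solutions, with no assumption on the dimension or on the regularity of the set.

**Theorem 4.1** *Let $K\subset\mathcal H$ be closed and bounded, and let $S\subset K\times\mathcal H$ be any nonempty relation. If $0<\eta<\min\{q,1-q\}$ and $0<\varepsilon\le D$, then*

$$M_{q-\eta}\Big(\frac{8\varepsilon}\eta\Big)\ \le\ \mathcal C_q^{\rm all}(\varepsilon)\ \le\ 2\Big(1+M_{q+\eta}\Big(\frac{\eta\varepsilon}8\Big)\Big)^{\sigma}\Big\lceil\log_2\frac{4D}{\eta\varepsilon}\Big\rceil,$$

*where $\sigma=O(\eta^{-3}\log(1/\eta))$ depends only on $\eta$.*

*Proof* For the upper bound, take $p=q+\eta$ and $\sigma=\ell d+1$. We may assume that $L=M_p(\varepsilon/(2\omega))$ is finite. One evaluation at a point of $K$ resolves $S$ at level $D$. Apply Algorithm 4.1 until the level is at most $\varepsilon/\omega$. This takes $\lceil\log_2(\omega D/\varepsilon)\rceil$ runs, each starting at a level $h>\varepsilon/\omega$. By Lemma 4.2, each run costs at most $2L(L+1)^{\ell d}$ evaluations.

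Return a maximal $\varepsilon$-separated family of alive pairs. By Lemma 4.1, it is $p$-focal, hence finite, and its residuals are at most $\varepsilon$. The pairs of all solutions are alive, so maximality makes it an $\varepsilon$-enclosure.

For the lower bound, take a finite $(8\varepsilon/\eta)$-separated $(q-\eta)$-focal family $(u_i,z_i)$. By Lemma 2.1, there is a $(q-\eta)$-Lipschitz map $F_0$ with $F_0u_i=z_i$. Fix a unit vector $v$, and put

$$F_ix=F_0x+(4\varepsilon-\eta\|x-u_i\|)_+\,v.$$

These maps are $q$-Lipschitz and differ from $F_0$ on disjoint balls. An enclosure for $F_0$ contains a pair $(u,z)$ with $\|u-u_i\|\le\varepsilon$ and $\|z-F_0u\|\le\varepsilon$. Its residual for $F_i$ is at least $2\varepsilon$. A correct method, when run on $F_0$, must therefore evaluate in each of the balls. □

**Corollary 4.1** *Let $K\subset\mathcal H$ be bounded and uniformly prox-regular, and let $S=S_K$. Suppose that $M_p(\delta)<\infty$ for all $\delta>0$, as is the case in finite dimensions. For $T\in\mathcal T_q$, repeat Algorithm 4.1 starting from level $D$. Either no pair is alive after finitely many runs, and* (2) *has no solution, or the alive sets converge in the Hausdorff distance to the nonempty compact set of pairs $(u,Fu)$ with $u$ solving* (2).

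*Proof* The alive sets are closed and nested. By Lemma 4.1 and Step 1, the alive set at level $h$ is covered by finitely many sets of diameter $O(h)$. If none is empty, Kuratowski's intersection theorem shows that they converge to their nonempty compact intersection. That intersection consists of the pairs of residual zero. □

To obtain exact orders, we control the local numbers $M_p(R,2R)$ separately.

**Definition 4.1** The relation $S$ has *type $(p,k)$* iff there are sets $S_1,\dots,S_m$ covering $S$ and bounded linear maps $\pi_j:\mathcal H\times\mathcal H\to\mathbb R^k$ with the following property. If $s=(u,z)$ and $s'=(u',z')$ belong to the same $S_j$ and satisfy (4), then

$$\|u-u'\|\le\|\pi_j(s-s')\|.\tag{8}$$

**Lemma 4.3** *Let $S$ have type $(p,k)$, and let $0<h\le R$. The pairs over any ball of radius $R$ can be resolved at level $h$ with $O((R/h)^k)$ evaluations if $k\ge1$, and with $O(\log(2R/h))$ evaluations if $k=0$. Each run of Algorithm 4.1 costs $O(\nu)$ evaluations. The constants depend only on $p,q,k,m$ and $\Lambda=\max_j\|\pi_j\|$.*

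*Proof* Consider a family counted by $M_p(\delta,R)$. The images under $\pi_j$ of its members in $S_j$ have mutual distances in $]\delta,2\Lambda R]$. Comparing volumes in $\mathbb R^k$ gives

$$M_p(\delta,R)\le m(1+4\Lambda R/\delta)^k.\tag{9}$$

Hence Lemma 4.2 applies with a constant $L$. Evaluate at the center of the ball and repeat Algorithm 4.1. By (9), the run at level $2^{-i}R$ has $\nu=O(2^{ik})$. Summation proves the claim. □

*Remark 4.1* Lemma 4.3 applies in infinite dimensions. Let $K=K_1\times K_2$, where $K_1\subset\mathbb R^k$ is compact, $k\ge1$, and $K_2$ is a bounded closed convex subset of a Hilbert space. For pairs in $S_K$ satisfying (4), monotonicity of $N_{K_2}$ gives

$$(1-p)\|u-u'\|^2\le-\langle\xi-\xi',u-u'\rangle\le2\|u-u'\|\,\|u_1-u_1'\|.$$

Thus $S_K$ has type $(p,k)$, and $\mathcal C_q^{\rm all}(\varepsilon)=O((D/\varepsilon)^k)$ for $\varepsilon\le D$, with a constant depending only on $q$ and $k$.

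**Lemma 4.4** *Let $S\subset K\times\mathbb R^n$ be semialgebraic and let $q$ be regular. Then $S$ has type $(p,k(q))$ for some $p\in\,]q,1[$.*

*Proof* Choose $q<p<p'<1$ with $k(p')=k(q)=:k$. Put $\gamma=p'^2-p^2$ and $\delta=\gamma/(8c_n)$.

Stratify $S$. By compactness of the Grassmannian, each stratum is a finite union of semialgebraic sets on each of which the tangent spaces of the stratum are within $\delta$ of one of them, say $V$. Here subspaces are compared by the norm of the difference of their orthogonal projections. Split these sets by Lemma 2.3(b), and call the resulting sets $S_j$. Integrating along an arc shows that a difference $w$ of two points of $S_j$ satisfies

$$\operatorname{dist}(w,V)\le c_n\delta\|w\|.$$

Decompose $V$ orthogonally as $V^-\oplus V^+$, with $Q_{p'}$ negative definite on $V^-$ and nonnegative on $V^+$. Then $\dim V^-\le k$. Let $w^\pm$ be the orthogonal projections of $w=(v,\zeta)$ onto these subspaces. If $\|\zeta\|\le p\|v\|$, then $\|w\|^2\le2\|v\|^2$ and

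$$\gamma\|v\|^2\le Q_{p'}(w^+)-Q_{p'}(w)\le2\|w\|\,\|w-w^+\|\le4\|v\|\,\|w^-\|+4c_n\delta\|v\|^2.$$

Hence $\|v\|\le(8/\gamma)\|w^-\|$. This is (8) with $\pi_jw=(8/\gamma)w^-$, once $V^-$ is embedded isometrically in $\mathbb R^k$. □

**Theorem 4.2** *Let $K\subset\mathbb R^n$ be compact, and let $S\subset K\times\mathbb R^n$ be nonempty and semialgebraic; for instance, $S=S_K$ with $K$ semialgebraic. Let $q$ be regular and $k=k(q)$. As $\varepsilon\to0$,*

$$\mathcal C_q^{\rm all}(\varepsilon)=\Theta(\varepsilon^{-k})\quad\text{if }k\ge1,\qquad\mathcal C_q^{\rm all}(\varepsilon)=O(\log(1/\varepsilon))\quad\text{if }k=0.$$

*The constants depend on $S$ and $q$.*

*Proof* By Lemmas 4.3 and 4.4, we can resolve $S$ at level $\varepsilon/\omega$ within the stated bounds. The output is chosen as in Theorem 4.1.

For the lower bound, take a $k$-dimensional manifold as in Definition 3.4 and a point $(u_0,z_0)$ on it. Its tangent space there is the graph of a linear map of norm less than $q$, defined on a $k$-dimensional subspace $E\subset\mathbb R^n$. Near this point, parametrize the manifold as $(u(e),z(e))$, where $e=P_E(u-u_0)$. For some $q_0\in\,]0,q[$ and all $e,e'$ in a small cube,

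$$\|z(e)-z(e')\|\le q_0\|e-e'\|\le q_0\|u(e)-u(e')\|.$$

Hence $M_{q_0}(\delta)=\Omega(\delta^{-k})$. Apply Theorem 4.1 with a sufficiently small $\eta\le q-q_0$. □

We turn to the search for one solution. The saving of a factor $1/\varepsilon$ comes from the next lemma, which selects a sphere meeting few approximate solutions without first locating all of them.

**Lemma 4.5** *Let $S$ have type $(p,k)$ with $k\ge1$. Let $c\in\mathcal H$, $R>0$ and $J=\max\{0,\lceil\log_2(R/\varepsilon)\rceil\}$. One can choose $\varrho\in[R,2R]$ and resolve the pairs over the sphere $\|u-c\|=\varrho$ at level $\varepsilon/2$, with $O(2^{J(k-1)})$ evaluations if $k\ge2$, and with $O((J+1)^3)$ evaluations if $k=1$.*

*Proof* Put

$$h_i=\frac{2^{-i}R}{2\omega(J-i+3)^2},\qquad0\le i\le J.$$

Then $h_i/2\le h_{i+1}\le h_i$ and $h_J\le\varepsilon/2$.

For $A\subset S$, take the image under $\pi_j$ of the currently alive pairs in $A\cap S_j$, and form its open $\omega h$-neighborhood in $\mathbb R^k$. Let $V(A,h)$ be the sum over $j$ of the volumes of these neighborhoods.

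We construct nested closed intervals $I_i$ so that the set $A_i=\{(u,z)\in S:\|u-c\|\in I_i\}$ is resolved at level $h_i$ and

$$V(A_i,h_i)\le2^{-i}V_0,\qquad V_0=O(R^k).\tag{10}$$

Start with $I_0=[R,2R]$. Lemma 4.3 resolves $A_0$ at level $h_0$ with $O((R/h_0)^k)$ evaluations, including one at $c$. The alive pairs of $A_0$ lie within $3R$ of $(c,Fc)$, so (10) holds for $i=0$.

Given $I_i$ with $i<J$, remove its middle open interval of length $2\omega h_i$. Whichever remaining half is chosen as $I_{i+1}$,

$$2^{i+1}|I_{i+1}|=2^i|I_i|-R(J-i+3)^{-2}.$$

Since $\sum_{l\ge4}l^{-2}<1$, all lengths stay positive.

Two alive pairs of $S_j$ that correspond to different halves satisfy $\|u-u'\|\ge2\omega h_i$. By Lemma 4.1 and (8), their images under $\pi_j$ are at least $2\omega h_i$ apart. The neighborhoods belonging to the two halves are therefore disjoint. We choose a half with $V(A_{i+1},h_i)\le V(A_i,h_i)/2$.

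Run Algorithm 4.1 on $A_{i+1}$ at level $h_i$. The members of the family in Step 1 that lie in one $S_j$ have images more than $\omega h_i$ apart. Hence

$$\nu=O\big(V(A_{i+1},h_i)/h_i^k\big)=O\big(2^{-i}(R/h_i)^k\big).$$

After the run, $A_{i+1}$ is resolved at level $h_{i+1}$. Neither the alive set nor the radius has increased, so (10) holds for $i+1$.

Finally, take any $\varrho\in I_J$. The total cost is

$$O\Big(\sum_{i=0}^J2^{i(k-1)}(J-i+3)^{2k}\Big),$$

which gives both estimates. □

For the lower bounds, we embed an arbitrary $k$-dimensional Lipschitz equation into (2).

**Lemma 4.6** *Let $K\subset\mathbb R^n$ be compact, semialgebraic and uniformly prox-regular, let $S=S_K$, and let $k=k(q)\ge1$. There are $u_0\in K$, $a\in\,]0,2D]$, $b>0$, a $k$-dimensional subspace $E$, and a cube $\Delta\subset E$ centered at $0$ with the following properties. Write $e(x)=P_E(x-u_0)$. To every $(2+\sqrt k)$-Lipschitz map $f:E\to E$ with $f(0)\in\Delta$ there corresponds $T_f\in\mathcal T_q$ such that:*

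(a) *$T_fx$ is determined by $x$ and $f(e(x))$;*

(b) *if a pair $(u,z)\in S$ over $B(u_0,2a)$ has residual at most $\varepsilon\le a$, then $\|f(e(u))\|\le b\varepsilon$;*

(c) *if $f$ has a zero in $\Delta$, then $B(u_0,a)$ contains a solution;*

(d) *if $f=\phi\circ P_\Delta-I$, where $\phi:\Delta\to\Delta$ is $(1+\sqrt k)$-Lipschitz, then $T_f$ satisfies the promise of Definition 3.5(b) with $x_0=u_0$.*

*Proof* We first find a smooth point of $S$ at which $Q_q$ has negative index $k$. Take a Whitney stratification of $S$ and a $k$-dimensional manifold $\Gamma$ as in Definition 3.4. Let $X$ be a stratum of largest dimension among those meeting $\Gamma$. Near a point $s\in\Gamma\cap X$ we have $\Gamma\subset X$, so the negative index on the tangent space of $X$ at $s$ is at least $k$.

Since $S$ is a topological $n$-manifold, its $n$-dimensional strata are open in $S$ and have dense union. By Lemma 2.3(a), one of them contains a point $s_0=(u_0,z_0)$ whose tangent space $V$ has negative index at least $k$. The index is then exactly $k$.

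Write a maximal negative subspace of $V$ as $V^-=\{(v,Gv):v\in E\}$, where $\|G\|<q$. The form $Q_q$ is negative definite on the graph of $GP_E$, so this graph meets $V$ exactly in $V^-$. Thus the linear map $(v,\zeta)\mapsto\zeta-GP_Ev$ on $V$ has kernel $V^-$, and its range $Y$ has dimension $n-k$. By the inverse function theorem,

$$e=P_E(u-u_0),\qquad y=P_Y(z-z_0-Ge)$$

are $C^1$ coordinates on a neighborhood $O$ of $s_0$ in $S$. Shrink $O$ so that the coordinates range over a product of open balls and the inverse chart is $\lambda$-Lipschitz, with $\lambda\ge1$.

Denote the point with coordinates $(e,0)$ by $(\bar u(e),\bar z(e))$. Then $D\bar z(0)=G$. After shrinking again, $\bar z$ is $q_0$-Lipschitz for some $q_0<q$, and we extend it to $E$ by Lemma 2.1.

Choose $a\le2D$ so small that $O$ contains every point of $S$ within $5a$ of $s_0$. Choose $\Delta$ inside the coordinate ball so that $\lambda\|e\|<a$ on $\Delta$. Let $\iota:E\to Y^\perp$ be a linear isometry, and put

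$$\tau=\frac{q-q_0}{2+\sqrt k},\qquad F_fx=\bar z(e(x))+\tau\,\iota f(e(x)),\qquad T_f=I-F_f.$$

Then $T_f\in\mathcal T_q$ and (a) holds. A zero $e\in\Delta$ of $f$ gives the solution $\bar u(e)$, which proves (c).

In (b), we have

$$\|z-z_0\|\le\varepsilon+\|F_fu-F_fu_0\|+\tau\|f(0)\|\le4a,$$

so $(u,z)\in O$. Its second coordinate is $y=P_Y(z-\bar z(e))=P_Y(z-F_fu)$, whence $\|y\|\le\varepsilon$. Therefore $\|z-\bar z(e)\|\le\lambda\varepsilon$ and $\tau\|f(e)\|\le(1+\lambda)\varepsilon$. This proves (b) with $b=(1+\lambda)/\tau$. Taking $\varepsilon=0$ shows that every solution in $B(u_0,2a)$ has the form $\bar u(e)$ with $f(e)=0$.

For (d), consider $f_\theta=\theta\,\phi\circ P_\Delta-I$, $0\le\theta\le1$. All its zeros lie in $\Delta$. Thus every corresponding solution in $B(u_0,2a)$ satisfies $\|u-u_0\|<a$, and the index is independent of $\theta$.

For $\theta=0$, the only such solution is $u_0$. The derivative at $s_0$ of the map $(u,z)\mapsto z-F_{f_0}u$ on $S$ is

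$$(v,\zeta)\mapsto(\zeta-GP_Ev)+\tau\,\iota P_Ev.$$

The two summands lie in $Y$ and $Y^\perp$, and they vanish together only at $0\in V$. This map is therefore a local homeomorphism at $s_0$. By (5), so is $W$ at the corresponding zero. Hence the index is $\pm1$. □

**Theorem 4.3** *Let $K\subset\mathbb R^n$ be compact, semialgebraic and uniformly prox-regular. Let $q$ be regular for $S_K$, and let $k=k(q)$. As $\varepsilon\to0$, with constants depending on $K$ and $q$,*

$$\mathcal C_q^{\rm one}(\varepsilon)=\begin{cases}O(\log(1/\varepsilon)),&k=0,\\ \Theta(\varepsilon^{-k}),&k\ge1,\end{cases}\qquad
\mathcal C_q^{\rm ind}(\varepsilon)=\begin{cases}O(\log^4(1/\varepsilon)),&k\le1,\\ \Theta(\varepsilon^{1-k}),&k\ge2.\end{cases}$$

*In particular, if $\chi(K)\neq0$, then* (2) *is solved to accuracy $\varepsilon$ for every $T\in\mathcal T_q$ within the upper bounds for $\mathcal C_q^{\rm ind}$.*

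*Proof* *Upper bounds.* Choose $p$ by Lemma 4.4. Both methods stop as soon as an alive pair over $B(x_0,2a)$ has its first component within $\varepsilon/2$ of an evaluated point. By Lemma 4.1, that component is a correct answer. For $\mathcal C_q^{\rm one}$, it suffices to resolve $S_K$ at level $\varepsilon/2$, and Lemma 4.3 gives the bound.

For $\mathcal C_q^{\rm ind}$, we may assume $k\ge1$, since type $(p,0)$ implies type $(p,1)$. Until the method stops, we maintain a relatively open set $U\subset K$ and a ball $B(c,R)$ such that

(i) $\overline U\subset B(x_0,2a)\cap B(c,R)$;

(ii) no alive pair lies over $\partial U$;

(iii) $\operatorname{ind}(T,U)\neq0$.

To start, apply Lemma 4.5 with center $x_0$ and radius $a$. Put $U=\{u\in K:\|u-x_0\|<\varrho\}$, $c=x_0$ and $R=2a$. The stopping rule gives (ii), and the promise gives (iii).

If $R\le\varepsilon/2$, evaluate at $c$. Since $U$ contains a solution, the method stops.

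Otherwise, resolve the pairs over $B(c,R)$ at level $R/(8\omega)$, at constant cost. Choose a maximal $R/8$-separated family of alive pairs over $\overline U$, with first components $u_l$. By Lemma 4.1 and (9), its size is bounded by a constant. Apply Lemma 4.5 with each center $u_l$ and radius $R/4$, obtaining $\varrho_l\in[R/4,R/2]$. Unless the method stops, no alive pair over $\overline U$ lies over any of the resulting spheres. Put

$$U_l=\{u\in U:\|u-u_l\|<\varrho_l\}\setminus\bigcup_{i<l}B(u_i,\varrho_i).$$

These sets are relatively open and disjoint, satisfy (ii), and together contain all solutions in $U$. By additivity, one of them has nonzero index.

The method can identify such a set without further evaluations. It chooses any $T'\in\mathcal T_q$ that agrees with the observed values. Every operator on the segment from $T$ to $T'$ lies in $\mathcal T_q$ and agrees with these values, so the pairs of its solutions are alive. None of its solutions lies on $\partial U_l$. Hence $\operatorname{ind}(T,U_l)=\operatorname{ind}(T',U_l)$.

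Replace $(U,c,R)$ by $(U_l,u_l,R/2)$, where $U_l$ has nonzero index. This step costs $O((R/\varepsilon)^{k-1})$ evaluations if $k\ge2$, and $O(\log^3(1/\varepsilon))$ if $k=1$. Summing over the $O(\log(1/\varepsilon))$ values of $R$ proves the upper bounds.

*Lower bounds.* Use Lemma 4.6 with $x_0=u_0$, and let $\varepsilon$ be small.

For $\mathcal C_q^{\rm one}$, fix $w\in E$ with $\|w\|=\delta:=2b\varepsilon$. Choose $\Omega(\varepsilon^{-k})$ points $e_i\in\Delta$ at mutual distances greater than $2\delta$, and put

$$f_i(e)=\min\{1,\|e-e_i\|/\delta\}\,w.$$

Each $T_{f_i}$ satisfies the promise, by (c). By (b), a correct answer $u$ has $e(u)\in B(e_i,\delta)$. Outside this ball, $f_i$ equals the constant $w$. Answering according to that constant, we obtain the bound $\Omega(\varepsilon^{-k})$ exactly as in Example 3.1.

For $\mathcal C_q^{\rm ind}$, let $k\ge2$, take $\phi$ as in Lemma 2.4, and put $f=\phi\circ P_\Delta-I$. The promise holds by (d), and each value of $T_f$ requires one value of $\phi$. From a correct answer $u$ we obtain $e'=P_\Delta e(u)$. Since $P_\Delta$ is nonexpansive and fixes $\phi(e')$,

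$$\|\phi(e')-e'\|\le\|\phi(e')-e(u)\|=\|f(e(u))\|\le b\varepsilon.$$

Lemma 2.4 now gives the bound $\Omega(\varepsilon^{1-k})$. □

The lower bounds in Theorem 4.3 concern a prescribed ball. If a solution anywhere in $K$ is acceptable, a particular set may be easier. Even then, neither exponent can be improved in general. Example 3.1 shows this for the first, and the following example shows it for the second.

*Example 4.1* Let $k\ge2$, $\Delta=[-1,1]^k$, and

$$K=\{(e,1)/\|(e,1)\|:e\in\Delta\}.$$

This set is semialgebraic and contractible. It is uniformly prox-regular, being the image of a compact convex set under a smooth diffeomorphism of a neighborhood. It has dimension $k$, and $S_K$ contains the pairs $(u,0)$. Hence $k(q)=k$ for all $q$.

Extend the map $u\mapsto e$ to a Lipschitz map $\Pi:\mathbb R^{k+1}\to\Delta$. For $\phi$ as in Lemma 2.4, put $Fx=\tau(\phi(\Pi x),1)$, with $\tau=\tau(q,k)>0$ so small that $F$ is $q$-Lipschitz.

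Let $(u,z)\in S_K$, and put $e=\Pi u$, $w=(\phi(e),1)$ and $v=w-\langle w,u\rangle u$. The shorter great-circle arc from $u$ to $w/\|w\|$ lies in $K$. Thus $\langle z,v\rangle=\langle z-u,v\rangle\le0$, and $\langle Fu-z,v\rangle\ge\tau\|v\|^2$.

A residual at most $\varepsilon$ therefore gives $\|v\|\le\varepsilon/\tau$. Since $v=(\phi(e)-\lambda e,\,1-\lambda)$ for some scalar $\lambda$, it follows that $\|\phi(e)-e\|_\infty\le2\varepsilon/\tau$. By Lemma 2.4, finding an approximate solution anywhere in $K$ needs $\Omega(\varepsilon^{1-k})$ evaluations.

## 5 Summary and Conclusion

For a known bounded set in a Hilbert space, the evaluation cost of approximating all solutions and multipliers of a strongly monotone Lipschitz variational inequality is governed by how many solutions such a problem can have. No smallness condition is needed, and the dimension does not enter the comparison.

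For compact semialgebraic sets and regular values of $q$, the exponent of this cost is the concavity dimension. If the set is also uniformly prox-regular, the same exponent governs the search for one solution in a prescribed ball, and a nonzero degree lowers a positive exponent by exactly one.

These results count evaluations of the operator only. The predictor step and the computation of the index are global problems on the set, and we make no claim about their arithmetic cost. We have not determined the best exponent $\sigma$ in Theorem 4.1, the exact order at the exceptional values of $q$, or the corresponding results for operators that are merely monotone.
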